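# Learning Optimal Policies from Rule-Based Logs: A Spectral Ham Sandwich Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control policies are often learned from the logs of a deterministic rule. We ask how large such a rule must be for its logs to be as informative as random sampling. We study Best Policy Identification (BPI) in contextual linear bandits with $k$ continuous indicators and a fixed number $K$ of actions, each with its own affine mean reward. For every context density, we show that a linear decision tree with $O(1/\eta^2)$ leaves matches the sample complexity of random sampling within a factor $1+\eta$, for all reward parameters at once. This size depends neither on the density nor on $k$, whereas earlier partition theorems give a size linear in $k$. With $N$ leaves and $\ell$ indicators per test, and for $k\lesssim N\ell\lesssim k^2$, we prove that the worst-case relative excess has exact order $k/(N\ell)$ for two actions and $\sqrt{k/(N\ell)}$ for three or more. We also show that $O(\log k)$ leaves match any other allocation to a fixed accuracy. The main tool is a Borsuk–Ulam theorem in operator norm, proved by Morse theory.

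## I. Introduction

Antenna tilts in cellular networks are commonly updated by a short list of if-then rules applied to network indicators. The logs of these rules are a natural source of data for learning better policies. Vannella, Proutiere, Jedra and Jeong [1] modeled this task as BPI in a contextual linear bandit. In their most precise experiment, identification took on average 2384 samples from rule-based logs, 1858 from random sampling, and 1545 from adaptive sampling. They attribute the first gap to the rule exploring less.

In this paper, we ask whether that gap is inherent in being a short deterministic rule. A long rule can imitate a coin by alternating actions over tiny regions. A short rule assigns large convex regions to single actions, and the learner must then extrapolate. With $k$ indicators, the information matrix has order $k^2$ entries, while a bounded number of linear tests has only order $k$ parameters. One might therefore expect the size of the rule to grow with $k$.

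We show that it need not grow. A bounded number of convex regions divides the information almost evenly, in every direction, for every density and in every dimension. We determine the trade-off between rule size and sample complexity, with matching lower bounds. We then extend the construction to arbitrary allocations, including those that active algorithms aim to track.

## II. Previous Work

### A. Contextual Linear Bandits

The passive BPI problem, with a guarantee in every context, comes from [1]. The exact form of its sample complexity follows the theory of pure exploration with several correct answers [2], [3]. Zanette et al. [4] design non-adaptive sampling policies, but these are randomized. Bastani et al. [5] show that greedy rules explore enough when the contexts satisfy a diversity condition.

The closest statistical work is by Morrison and Owen [6], who study the two-action version of our model. They show that random assignment is optimal, give moment conditions under which another design equals it, and compute the loss of a single-hyperplane rule for Gaussian contexts. We allow arbitrary densities and ask how many hyperplanes are needed.

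### B. Fair Partitions and Matrix Discrepancy

For atomless contexts, randomization can be removed if the rule may be arbitrarily complex [7]. Alon's theorem [8] divides $m$ atomless measures on an interval equally among $K$ parties with $(K-1)m$ cuts. It thus reproduces the information matrix of random sampling with $(K-1)\binom{k+2}{2}$ thresholds on one indicator. Blagojević and Soberón [9] bisect $m(k+1)-1$ measures in $\mathbb R^k$ with a tree of $2m$ leaves, which gives about $k$ leaves for two actions.

Spectral sparsification and Kadison–Singer theorems [10]–[14] reweight or color pieces fixed in advance. Applied to parallel slabs, they achieve accuracy $\eta$ with $O(k/\eta^2)$ pieces, which corresponds to our case $\ell=1$. We remove the factor $k$ by optimizing over the cuts themselves.

Our proofs borrow several ideas:

- The family of cuts, and the use of generic clusters in lower bounds, are from [9].
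- The smoothed largest eigenvalue is from [10], [15], and trace bounds on its Hessian appear in [14], [16], [17].
- A concave reserve term is a known device in discrepancy theory; see [18].
- The link between Morse indices and minimax values of even functions is classical [19].

To our knowledge, the resulting Theorems 2 and 3 are new.

## III. Problem Setting

### A. Best Policy Identification

Contexts are drawn i.i.d. from a density $p$ on $\mathcal X=[0,1]^k$. Playing $a\in\{1,\dots,K\}$, where $K\ge2$, in context $x$ yields the reward $\theta^\top\phi_{x,a}+\xi$, with independent noise $\xi\sim\mathcal N(0,1)$. The features $\phi_{x,a}\in\mathbb R^d$ are known, measurable and bounded. The parameter $\theta\in\mathbb R^d$ is unknown.

In passive learning, a fixed *allocation* $\alpha$ plays $a$ in context $x$ with probability $\alpha_{x,a}$. Its information matrix is
$$A(\alpha)=\mathbb E\sum_a\alpha_{x,a}\phi_{x,a}\phi_{x,a}^\top .$$
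Random sampling is the allocation $\alpha^{\rm u}\equiv1/K$.

The learner picks a stopping time $\tau$ and returns a policy $\hat a$. It is $(\varepsilon,\delta)$-PAC if, for every $\theta$, it stops almost surely and, with probability at least $1-\delta$, the action $\hat a(x)$ is $\varepsilon$-optimal for all $x\in\mathcal X$. For $\varepsilon>0$ and $A(\alpha)\succ0$, define
$$T_{\theta,\varepsilon}(\alpha)=\sup_{x}\min_a\max_{b}\frac{2\|\phi_{x,a}-\phi_{x,b}\|^2_{A(\alpha)^{-1}}}{\big(\varepsilon+\theta^\top(\phi_{x,a}-\phi_{x,b})\big)_+^2},\tag{1}$$
where a zero denominator gives $+\infty$. We set $T_{\theta,\varepsilon}(\alpha)=\infty$ when $A(\alpha)$ is singular. The following standard fact is proved in Section VI for completeness.

**Lemma 1.** *Let $A(\alpha)\succ0$. Any $(\varepsilon,\delta)$-PAC learners satisfy $\liminf_{\delta\to0}\mathbb E_\theta[\tau]/\log(1/\delta)\ge T_{\theta,\varepsilon}(\alpha)$, and some attain this limit for every $\theta$.*

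The surrogate of (1) used in [1] depends on $\alpha$ through the same norms, so our upper bounds also apply to it.

### B. Rule-Based Sampling

The *product model* has $\phi_{x,a}=e_a\otimes\bar x$, where $\bar x=(1,x)$, so $d=K(k+1)$. The tilt model of [1] is the case $K=3$, $k=2$, before discretization. In the product model, $A(\alpha)$ is block diagonal with blocks $A_a=\mathbb E[\alpha_{x,a}\bar x\bar x^\top]$. These sum to $\Sigma=\mathbb E[\bar x\bar x^\top]\succ0$.

**Definition 1.** Let $1\le\ell\le k$. An *$(N,\ell)$-rule* is a binary decision tree with at most $N$ leaves, each labeled by an action. Every internal node tests the sign of an affine function of at most $\ell$ coordinates of $x$. We identify a rule with its allocation.

**Definition 2.** In the product model, the *price* of a rule $\pi$ and the worst-case price of $(N,\ell)$-rules are
$$\rho(\pi)=\sup_{\theta,\ \varepsilon>0}\frac{T_{\theta,\varepsilon}(\pi)}{T_{\theta,\varepsilon}(\alpha^{\rm u})},\qquad P_K(k,N,\ell)=\sup_p\ \inf_{(N,\ell)\text{-rules }\pi}\rho(\pi).$$

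The rule may thus depend on the context density, but not on $\theta$ or $\varepsilon$.

**Notations.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\|v\|_G^2=v^\top Gv$, and $S^n$ for the unit sphere of $\mathbb R^{n+1}$. The symbol $\lesssim$ hides a universal constant, and $\asymp_K$ hides constants depending only on $K$.

## IV. Sample Complexity Lower Bounds

**Theorem 1.** *In the product model, the following hold, even for densities that are positive on all of $\mathcal X$.*

*(i) If $(N-1)\ell\le k$, then $P_K(k,N,\ell)=\infty$. The worst-case price is also infinite for the class of greedy rules $x\mapsto\arg\max_a w_a^\top\bar x$, with ties broken by index.*

*(ii) If $k\le N\ell\le k^2/24$, then*
$$P_K(k,N,\ell)-1\ \ge\ \begin{cases}\dfrac{k}{216\,N\ell},&K=2,\\[2ex]\dfrac1{18(K+3)}\sqrt{\dfrac k{N\ell}},&K\ge3.\end{cases}$$

### A. Two Preliminary Facts

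For a rule $\pi$ with $A(\pi)\succ0$, let $v(x)=\|\bar x\|^2_{\Sigma^{-1}}$ and
$$v_a(x)=\|\bar x\|_{A_a^{-1}}^2=\max_{f\text{ affine}}\Big\{2f(x)-\mathbb E\big[f^2\mathbf 1_{\{\pi=a\}}\big]\Big\}.\tag{2}$$

**Lemma 2.** *For every vertex $x^0$ of the cube and all $a\ne b$, we have $v_a(x^0)+v_b(x^0)\le2K\rho(\pi)v(x^0)$.*

*Proof.* Take $\varepsilon=1$ and $L>1$. Give $a$ the mean reward $0$, give $b$ the mean reward $-L\|x-x^0\|_1$, which is affine on the cube, and give all other actions $-L$. Evaluating (1) at $x^0$ yields $T_{\theta,1}(\pi)\ge2(v_a(x^0)+v_b(x^0))$. Choosing $a$ in every context yields
$$T_{\theta,1}(\alpha^{\rm u})\le\sup_x\frac{4Kv(x)}{(1+L\min\{1,\|x-x^0\|_1\})^2}.$$
The right side tends to $4Kv(x^0)$ as $L\to\infty$. ∎

*Cluster densities.* Fix finitely many interior points of the cube. After an arbitrarily small perturbation, any $\ell+1$ of them have affinely independent projections on any $\ell$ coordinates. This condition is open. Hence, for small enough disjoint balls around the perturbed points, the hyperplane of a test meets at most $\ell$ balls. Under an $(N,\ell)$-rule, all but at most $(N-1)\ell$ balls therefore lie within a single leaf. We call these balls *uncut*.

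For small $\omega>0$, let $p_\omega$ spread mass $1-\omega^3$ equally over such balls and mass $\omega^3$ uniformly over the cube.

### B. Proof of Theorem 1

*Part (i).* Take $k+1$ affinely independent interior points, with each ball within distance $\omega$ of its point. Some ball is uncut, so some action $a$ is never played on it.

The same conclusion holds for greedy rules, using balls chosen for $\ell=k$. If $w_a\ne w_b$, then $(w_a-w_b)^\top\bar x$ has no zero on some ball, and one of $a,b$ is never played there. If all $w_a$ are equal, the rule is constant.

Let $f$ be the affine function equal to $1$ at the point of that ball and to $0$ at the other points. Then $\mathbb E[f^2\mathbf 1_{\{\pi=a\}}]=O(\omega^2)$, uniformly over rules, while $f\ge1$ at some vertex $x^0$. Applying (2) to multiples of $f$ shows that $v_a(x^0)$ is at least of order $\omega^{-2}$. Since $v$ stays bounded as $\omega\to0$, Lemma 2 proves (i).

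*Part (ii): the instance.* Let $h=\lfloor k/2\rfloor\ge k/3$, and let $q$ be the smallest even integer with $hq\ge2N\ell$. Then
$$2\le q\le8N\ell/k\le h.$$
Take $q$ disjoint perfect matchings between $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$. To an edge $ij$, attach the vector $e_i+e_j$ in half of the matchings and $-(e_i+e_j)$ in the others. Let $\mathcal Z$ consist of these $hq$ vectors and of $\pm e_1,\dots,\pm e_k$. Then $\sum_{\mathcal Z}z=0$, and $H=\sum_{\mathcal Z}zz^\top$ satisfies $2I\preceq H\preceq3qI$.

Use the affine coordinates $z(x)=\omega^{-1}H(2x-\mathbf 1)$. The vertices of the cube become $\omega^{-1}Hu$ for $u\in\{\pm1\}^k$, and $\mathcal Z$ is interior for small $\omega$. Take $p_\omega$ with each ball within $z$-distance $\omega$ of its point of $\mathcal Z$.

*Passing to the limit.* Let $P>P_K(k,N,\ell)$ be finite, and for each $\omega$ choose a rule of price at most $P$. Along a sequence $\omega\to0$, the set of uncut balls is constant, and the fraction of the ball of $z$ given to action $a$ converges to some $y_{z,a}$. Put
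$$D_a=\sum_{z\in\mathcal Z}(Ky_{z,a}-1)zz^\top,\qquad\text{so that}\qquad\sum_aD_a=0.$$
At least $hq/2$ edges have an uncut ball, and $|(D_1)_{ij}|\ge1$ for each of them. Off-diagonal entries at non-edges vanish.

At the vertex indexed by $u$, we have $\omega^2v\to|\mathcal Z|\,u^\top Hu$. For $g\in\mathbb R^k$, taking $f=K|\mathcal Z|\omega^{-1}g^\top z$ in (2) gives
$$\liminf\omega^2v_a\ge K|\mathcal Z|\,\psi_a(g),\qquad\psi_a(g)=2g^\top Hu-g^\top(H+D_a)g.$$
By Lemma 2, for all $u\in\{\pm1\}^k$, all $a\neq b$ and all $g,g'$,
$$\psi_a(g)+\psi_b(g')\le2P\,u^\top Hu.\tag{3}$$

*Two actions.* Here $D_2=-D_1$. Take $g=u-H^{-1}D_1u$ and $g'=u+H^{-1}D_1u$. The left side of (3) equals $2u^\top Hu+2\|D_1u\|^2_{H^{-1}}$, so
$$P-1\ge\frac{\|D_1u\|_2^2}{9q^2k}.$$
The average of the numerator over $u$ is $\|D_1\|_F^2\ge hq$. Hence $P-1\ge1/(27q)\ge k/(216N\ell)$.

*Three or more actions.* Let $s_a(u)=u^\top D_au$, so that $\sum_as_a=0$. Taking $g=g'=u$ in (3) shows that $P\ge1$ and that
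$$s_a+s_b\ge-2\lambda,\qquad\lambda=3qk(P-1).$$
Averaging over the pairs containing action 1 gives $s_1\ge-4\lambda$. Averaging over the other pairs gives $s_1\le(K-1)\lambda$. So $s_1(u)$ varies by at most $(K+3)\lambda$.

On the other hand,
$$s_1(u)=\operatorname{tr}D_1+2\sum_{i\le h}u_iY_i,\qquad Y_i=\sum_{j>h}(D_1)_{ij}u_j.$$
Let $q_i\le q$ count the uncut edges at $i$. For uniform random signs, Khintchine's inequality gives $\mathbb E|Y_i|\ge(\mathbb EY_i^2/2)^{1/2}\ge q_i/\sqrt{2q}$. Some choice of $(u_j)_{j>h}$ therefore has $\sum_i|Y_i|\ge h\sqrt{q/8}$.

Choosing $u_i=\operatorname{sign}Y_i$ for $i\le h$, and then the opposite signs, shows that $s_1$ varies by at least $h\sqrt{2q}$. Thus
$$P-1\ge\frac{h\sqrt{2q}}{3qk(K+3)}\ge\frac1{18(K+3)}\sqrt{\frac k{N\ell}}.\qquad∎$$

## V. Sampling Rules

We first split an information matrix in two, and then use this split to round randomized allocations. The proofs are in Section VI.

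### A. Splitting the Information Matrix

The Borsuk–Ulam theorem makes a symmetric $d\times d$ matrix vanish using order $d^2$ parameters. For signed averages of positive semidefinite matrices, order $d$ parameters already make it small.

**Theorem 2 (Spectral Borsuk–Ulam).** *Let $B\succeq0$ be a random $d\times d$ matrix with $\mathbb EB\preceq I$, and let $n\ge1$. Let $(s_w)_{w\in S^n}$ be random variables in $[-1,1]$ such that $s_{-w}=-s_w$ almost surely and $w\mapsto s_w$ is continuous in probability. Then, for some $w$,*
$$\|\mathbb E[s_wB]\|\le8\sqrt{d/n}.$$

**Theorem 3 (Spectral ham sandwich).** *Let $B(x)\succeq0$ be $d\times d$ with $\mathbb EB\preceq I$, and let $m\ge1$. Any tree with $N'$ leaves can be refined, by tests on at most $\ell$ coordinates, into a tree with at most $2(N'+m-1)$ leaves, with a sign $s\in\{\pm1\}$ on each leaf, such that*
$$\|\mathbb E[sB]\|\le8\sqrt{d/(m\ell)}.$$

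Take $N'=1$, $\ell=k$ and $B=\Sigma^{-1/2}\bar x\bar x^\top\Sigma^{-1/2}$. For any density in any dimension, the cube can then be cut into $2\lceil128/\eta^2\rceil$ convex pieces and shared between two parties. Each party receives a fraction between $(1-\eta)/2$ and $(1+\eta)/2$ of $\mathbb Ef^2$, simultaneously for all affine $f$.

### B. Matching Random Sampling

The next result holds for arbitrary features.

**Theorem 4.** *Let $A(\alpha^{\rm u})\succ0$ and $\eta\in(0,1)$. There is an $(N,\ell)$-rule $\pi$ with*
$$N\lesssim K\Big(\frac d{\ell\eta^2}+\frac1\eta\Big)\qquad\text{and}\qquad(1-\eta)A(\alpha^{\rm u})\preceq A(\pi)\preceq(1+\eta)A(\alpha^{\rm u}).$$

### C. Matching Any Allocation

**Theorem 5.** *In the product model, for every allocation $\alpha$ and every $\eta\in(0,1)$, there is an $(N,k)$-rule $\pi$ with*
$$N\le e^{CK^3/\eta^2}\log(k+1)\qquad\text{and}\qquad A(\pi)\succeq(1-\eta)A(\alpha),$$
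*where $C$ is universal.*

### D. Sample Complexity Guarantees

By (1), the inequality $A(\pi)\succeq(1-\eta)A(\alpha)$ implies $T_{\theta,\varepsilon}(\pi)\le T_{\theta,\varepsilon}(\alpha)/(1-\eta)$ for all $\theta$ and $\varepsilon$. For each $(\theta,\varepsilon)$, Theorem 5 therefore gives a rule of logarithmic size that nearly attains $\inf_\alpha T_{\theta,\varepsilon}(\alpha)$. Against random sampling, our bounds are tight.

**Theorem 6.** *For each $K\ge2$ there is $C_K\ge1$ such that, whenever $C_Kk\le N\ell\le k^2/24$,*
$$P_K(k,N,\ell)-1\ \asymp_K\ \begin{cases}k/(N\ell),&K=2,\\ \sqrt{k/(N\ell)},&K\ge3.\end{cases}$$
*The upper bounds hold for all $N\ell\ge C_Kk$.*

With unrestricted tests ($\ell=k$), the excess has order $1/N$ or $1/\sqrt N$, and the dimension disappears. Thresholds on single indicators need order $k$ times as many leaves for the same accuracy. Some upper limit on $N\ell$ is necessary in the lower bound, since Alon's theorem gives price $1$ for $\ell=1$ and $N$ of order $Kk^2$.

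## VI. Proofs

We begin with the topological lemma behind Theorem 2.

**Lemma 3.** *Let $F:(-1,1)^m\to\mathbb R$ be smooth and even, with compact superlevel sets. Suppose its Hessian has fewer than $n$ nonnegative eigenvalues at every point. Then every continuous odd map $y:S^n\to(-1,1)^m$ satisfies $\min_wF(y(w))\le F(0)$.*

### A. Proof of Lemma 3

Suppose not. By Sard's theorem, there is a regular value $b$ with $F(0)<b<\min_wF(y(w))$. The set $U=\{F\ge b\}$ is a compact manifold with boundary and does not contain $0$. Identifying opposite points gives a double cover $U\to\bar U$.

Perturb $F$ on $\bar U$, slightly in $C^2$ and away from the boundary, into a Morse function. By compactness, the eigenvalue hypothesis survives, so every critical point of $-F$ has index less than $n$. By Morse theory [23, §3], $\bar U$ is homotopy equivalent to a cell complex with one $i$-cell for each critical point of index $i$. Hence $H^n(\bar U;\mathbb Z_2)=0$.

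The odd map $y$ induces a map $\mathbb{RP}^n\to\bar U$ that pulls the cover back to $S^n\to\mathbb{RP}^n$. The first Stiefel–Whitney class of the cover thus pulls back to the generator of $H^1(\mathbb{RP}^n;\mathbb Z_2)$. The $n$-th power of this generator is nonzero, which is a contradiction. ∎

### B. Proof of Theorem 2

Put $\eta=8\sqrt{d/n}$. We may assume $\eta<1$, since $\|\mathbb E[s_wB]\|\le1$ always.

*Step 1: reduction to finitely many matrices.* Given $\zeta>0$, choose a finite partition $\Omega_1,\dots,\Omega_m$ of the probability space such that $B$ is within $\zeta$, in $L^1$, of its conditional expectation. Put $B_i=\mathbb E[B\mathbf 1_{\Omega_i}]$ and $y_i(w)=\mathbb E[s_w\mid\Omega_i]$. Then $\sum_iB_i\preceq I$, the map $y:S^n\to[-1,1]^m$ is odd and continuous, and
$$\Big\|\mathbb E[s_wB]-\sum_iy_i(w)B_i\Big\|\le\zeta.$$
Write $S(y)=\sum_iy_iB_i$. Since $\mathbb E[s_wB]$ is continuous in $w$ and $\zeta$ is arbitrary, it suffices to prove $\min_w\|S(y(w))\|\le\eta$. Discard the indices with $B_i=0$.

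*Step 2: a potential.* Let $c=\eta/2$ and $\kappa=\eta/(4\sqrt{2d})$. Define $\tilde B_i=\operatorname{diag}(B_i,B_i)$ and
$$M(y)=\operatorname{diag}\big(S(y),-S(y)\big)+c\sum_i(1-y_i^2)\tilde B_i,$$
$$\Phi(y)=\min_{u>\lambda_{\max}(M(y))}\Big\{u+\kappa^2\operatorname{tr}(uI-M(y))^{-1}\Big\}.$$
The minimizer is the unique $u$ in this range for which $R=(uI-M(y))^{-1}$ satisfies $\kappa^2\operatorname{tr}R^2=1$. Thus $\Phi$ is smooth by the implicit function theorem. It is even, because negating $y$ swaps the two blocks. On $[-1,1]^m$,
$$\Phi(y)\ge\|S(y)\|,\qquad\Phi(0)\le c+2\kappa\sqrt{2d}=\eta,\tag{4}$$
where the second bound uses $u=c+\kappa\sqrt{2d}$.

*Step 3: the Hessian has fewer than $n$ nonnegative eigenvalues.* Fix $y\in[-1,1]^m$ and freeze $u$ at its minimizer. The resulting function majorizes $\Phi$ near $y$ and equals it at $y$, so its Hessian majorizes that of $\Phi$. Differentiating twice gives
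$$\nabla^2\Phi(y)\preceq2\kappa^2(G-\Lambda).$$
Here $\Lambda$ is diagonal with $\Lambda_{ii}=c\operatorname{tr}(R^2\tilde B_i)>0$, and $G$ is the symmetric matrix defined by
$$h^\top Gh=\operatorname{tr}(RJ_hRJ_hR)=\|R^{1/2}J_hR\|_F^2,$$
$$J_h=\sum_ih_i\operatorname{diag}\big((1-2cy_i)B_i,\,-(1+2cy_i)B_i\big).$$
In particular, $G\succeq0$.

For $X,Y,Z\succeq0$ we have $\operatorname{tr}(XZYZ)\le\operatorname{tr}(XZ)\operatorname{tr}(YZ)$, because the left side is the trace of the product of $Z^{1/2}XZ^{1/2}$ and $Z^{1/2}YZ^{1/2}$. Since $R$ is block diagonal and $|1\pm2cy_i|<2$, this gives
$$G_{ii}<4\operatorname{tr}(R^2\tilde B_i)\operatorname{tr}(R\tilde B_i).$$
Using $\sum_i\tilde B_i\preceq I$ and then Cauchy–Schwarz,
$$\operatorname{tr}(\Lambda^{-1/2}G\Lambda^{-1/2})<\frac4c\operatorname{tr}R\le\frac{4\sqrt{2d}}{c\kappa}=\frac{64d}{\eta^2}=n.$$
Fewer than $n$ eigenvalues of this positive semidefinite matrix are at least $1$. Hence $G-\Lambda$, and therefore $\nabla^2\Phi(y)$, has fewer than $n$ nonnegative eigenvalues.

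*Step 4: conclusion.* Suppose $\min_w\|S(y(w))\|>\eta$. Multiplying the map $y$ by a constant slightly below $1$ preserves this inequality and places its image in the open cube. For $\beta>0$, let
$$F(y)=\Phi(y)+\beta\sum_i\log(1-y_i^2).$$
The added term is concave and tends to $-\infty$ at the boundary, so $F$ satisfies the hypotheses of Lemma 3. For small $\beta$, (4) gives $\min_wF(y(w))>\eta\ge F(0)$, which contradicts that lemma. ∎

### C. Proof of Theorem 3

Number the given leaves, and set $o(x)=(i-1+x_1)/N'$ on leaf $i$. This variable lies in $[0,1]$ and has no atoms.

Let $n=m(\ell+1)-1\ge m\ell$. Write $w\in S^n$ as $(w_1,\dots,w_m)$ with $w_j\in\mathbb R^{\ell+1}$, and put $c_j=\sum_{i\le j}\|w_i\|_2^2$. Define
$$s_w(x)=\operatorname{sign}\big(w_j^\top(1,x_1,\dots,x_\ell)\big)\qquad\text{when }c_{j-1}<o(x)<c_j.$$
The interval is empty when $w_j=0$. For almost every $x$, the value $o(x)$ therefore lies strictly inside an interval whose affine function is nonzero at $x$. At such a point, $s_{w'}(x)=s_w(x)$ for all $w'$ near $w$. The family is thus continuous in probability, and it is odd. Theorem 2 gives the norm bound.

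Each of the $m-1$ thresholds $c_j$ splits at most one leaf, by a test on $x_1$. Each resulting piece is then cut once more. This realizes $s_w$ almost everywhere with at most $2(N'+m-1)$ leaves. ∎

### D. Proof of Theorem 4

We round the allocation one binary digit at a time, as in [20]. Normalize the features so that $A(\alpha^{\rm u})=I$, that is, $\sum_a\mathbb E\,\phi_{x,a}\phi_{x,a}^\top=KI$. Put
$$J=\lceil\log_2(2K/\eta)\rceil,\qquad b_j=\min\{1,K2^{-j}\},\qquad\eta_j=\frac\eta{20}2^{-|j-\log_2K|/3}.$$
Then $\sum_j\eta_j\le\eta/2$.

Start from a constant allocation $\alpha^{(J)}$ whose entries are multiples of $2^{-J}$ within $2^{-J}$ of $1/K$. It satisfies $\|A(\alpha^{(J)})-I\|\le\eta/2$ and uses $N_J=1$ leaf.

Let $j\ge1$. Suppose $\alpha^{(j)}$ has entries in $2^{-j}\mathbb Z$, is constant on the $N_j$ leaves of a tree, and satisfies
$$\|A(\alpha^{(j)})-I\|\le\eta/2+\sum_{j<i\le J}\eta_i.$$
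In each leaf, an even number of actions have $2^j\alpha^{(j)}_{x,a}$ odd. Set $\chi_{x,a}=1$ for half of them, $-1$ for the other half, and $0$ for the remaining actions. For any sign function $s$,
$$\alpha^{(j-1)}_{x,a}=\alpha^{(j)}_{x,a}+2^{-j}s(x)\chi_{x,a}$$
is an allocation with entries in $2^{-(j-1)}\mathbb Z$. The information matrix changes by $\mathbb E[s(B^+-B^-)]$, where
$$B^\pm(x)=2^{-j}\sum_{a:\,\chi_{x,a}=\pm1}\phi_{x,a}\phi_{x,a}^\top.$$

We have $\mathbb EB^\pm\preceq K2^{-j}I$ and $\mathbb EB^\pm\preceq A(\alpha^{(j)})\preceq2I$, so $\mathbb EB^\pm\preceq2b_jI$. Apply Theorem 3 to $\operatorname{diag}(B^+,B^-)/(2b_j)$ with
$$m_j=\big\lceil2048\,b_j^2d/(\ell\eta_j^2)\big\rceil.$$
The change then has norm at most $32b_j\sqrt{2d/(m_j\ell)}\le\eta_j$, and $N_{j-1}\le2(N_j+m_j-1)$. This completes the induction.

The allocation $\pi=\alpha^{(0)}$ is a rule, and $\|A(\pi)-I\|\le\eta$. Since $2^jb_j^2=K2^{-|j-\log_2K|}$,
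$$N_0\le2^J+\sum_{j=1}^J2^j(m_j-1)\lesssim\frac K\eta+\frac{Kd}{\ell\eta^2}\sum_j2^{-|j-\log_2K|/3}.$$
The last sum is at most $10$. ∎

### E. Proof of Theorem 5

Replace $\bar x$ by $\Sigma^{-1/2}\bar x$, so that $\Sigma=I$. Linear functions of $\bar x$ remain affine in $x$. Let $\gamma=\eta/(8K)$ and $r=\lceil9/\gamma^2\rceil$.

*Step 1: one linear criterion.* Let $Q=\operatorname{diag}(Q_1,\dots,Q_K)\succeq0$ have trace $1$. We find a rule $\pi$ with at most $2^{K(r+1)}$ leaves such that
$$\operatorname{tr}\big(Q(A(\alpha)-A(\pi))\big)\le\gamma.\tag{5}$$

Put $\sigma_a(x)=\|\bar x\|_{Q_a}$. Draw independent $g_{a,j}\sim\mathcal N(0,Q_a)$ and let
$$\hat\sigma_a(x)=\frac1{\nu r}\sum_{j=1}^r|g_{a,j}^\top\bar x|,$$
where $\nu$ is the mean absolute value of a standard normal variable. Then $\hat\sigma_a$ has mean $\sigma_a$ and variance at most $\sigma_a^2/r$. Let $\pi(x)$ maximize $\hat\sigma_a(x)$. It is computed by $Kr$ sign tests followed by $K-1$ affine comparisons. Pointwise,
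$$\max_a\sigma_a^2-\sigma_{\pi(x)}^2\le2\sqrt2\,\|\sigma\|_2\|\hat\sigma-\sigma\|_2.$$
Over the Gaussian draws, the right side has mean at most $\gamma\|\sigma(x)\|_2^2$. Moreover, $\mathbb E_x\|\sigma(x)\|_2^2=1$. Since $\operatorname{tr}(QA(\alpha))\le\mathbb E\max_a\sigma_a^2$, some realization satisfies (5).

*Step 2: a short mixture.* We use matrix multiplicative weights [21]. Write $\Delta_i=A(\alpha)-A(\pi_i)$ and $W_i=\exp(\gamma\sum_{j\le i}\Delta_j)$. Choose $\pi_i$ by applying Step 1 to $Q=W_{i-1}/\operatorname{tr}W_{i-1}$, which is block diagonal.

Since $\|\Delta_i\|\le1$, we have $e^{\gamma\Delta_i}\preceq(1+\gamma^2)I+\gamma\Delta_i$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ and (5) give $\operatorname{tr}W_i\le e^{2\gamma^2}\operatorname{tr}W_{i-1}$. After $L=\lceil\gamma^{-2}\log d\rceil$ steps,
$$\sum_{i\le L}A(\pi_i)\succeq LA(\alpha)-3\gamma LI.$$

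The information matrices of the $K$ constant rules sum to $I$. Append $\lceil3\gamma L\rceil\le4\gamma L$ copies of each. We obtain $L'\le(1+\eta/2)L$ rules whose average information matrix $\bar A$ is positive definite and satisfies $\bar A\succeq A(\alpha)/(1+\eta/2)$.

*Step 3: removing the mixture.* Consider an auxiliary bandit with $L'$ actions and features $\phi_{x,\pi_i(x)}$. Random sampling in it has information matrix $\bar A$. Theorem 4, with accuracy $\eta/2$ and $\ell=k$, gives a tree with $\lesssim L'K/\eta^2$ leaves. Attach $\pi_i$ below every leaf labeled $i$.

The resulting rule satisfies $A(\pi)\succeq(1-\eta/2)\bar A\succeq(1-\eta)A(\alpha)$. It has $\lesssim2^{K(r+1)}K^3\eta^{-4}\log d$ leaves, which is within the stated bound. ∎

### F. Proof of Theorem 6

The lower bounds are Theorem 1(ii).

For $K\ge3$, use $d\le2Kk$ and $\ell\le k$. Theorem 4 then gives an $(N,\ell)$-rule with $\eta\lesssim K\sqrt{k/(N\ell)}$. For large $C_K$ we have $\eta\le1/2$, so $\rho(\pi)\le1+2\eta$.

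For $K=2$, apply Theorem 3 with $N'=1$, $m=\lfloor N/2\rfloor$ and $B=\Sigma^{-1/2}\bar x\bar x^\top\Sigma^{-1/2}$. Play action 1 where $s=1$, and put $S=\mathbb E[sB]$. The quantity (1) depends on the rule only through
$$A_1^{-1}+A_2^{-1}=4\Sigma^{-1/2}(I-S^2)^{-1}\Sigma^{-1/2},$$
and random sampling corresponds to $S=0$. Hence $\rho(\pi)\le(1-\|S\|^2)^{-1}$, with $\|S\|^2\lesssim k/(N\ell)$. ∎

### G. Proof of Lemma 1

Write $T=T_{\theta,\varepsilon}(\alpha)$ and $\mathcal E(T')=\{\mu:\|\mu-\theta\|^2_{A(\alpha)}\le2/T'\}$. By Cauchy–Schwarz, $T$ is the infimum of those $T'>0$ for which every context has an action that is $\varepsilon$-optimal throughout $\mathcal E(T')$.

*Lower bound.* Let $0<T'<T$. There is a context $x$ at which each action $a$ fails to be $\varepsilon$-optimal for some $\mu_a\in\mathcal E(T')$. Under $\theta$, the log-likelihood ratio $L^a_t$ of $\theta$ against $\mu_a$ is a random walk with drift at most $1/T'$. For small $\zeta>0$ and $t=\lfloor(1-2\zeta)T'\log(1/\delta)\rfloor$, a change of measure gives
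$$\mathbb P_\theta(\tau\le t,\ \hat a(x)=a)\le\delta^\zeta+\mathbb P_\theta\big(L_t^a>(1-\zeta)\log(1/\delta)\big).$$
Both terms vanish as $\delta\to0$. Sum over $a$, then let $\zeta\to0$ and $T'\to T$.

*Upper bound.* Let $\phi_s$ and $r_s$ be the feature and reward in round $s$. Put $V_t=\sum_{s\le t}\phi_s\phi_s^\top$ and
$$\mathcal C_t=\Big\{\mu:\Big\|\sum_{s\le t}\phi_s(r_s-\mu^\top\phi_s)\Big\|^2_{(I+V_t)^{-1}}\le\log\frac{\det(I+V_t)}{\delta^2}\Big\}.$$
By [22, Theorem 1], with probability at least $1-\delta$ we have $\theta\in\mathcal C_t$ for all $t$. Stop once every context has an action that is $\varepsilon$-optimal throughout $\mathcal C_t$, and return these actions.

Fix $T'>T''>T$. For each $\zeta>0$, outside an event of probability exponentially small in $t$, both $\|V_t/t-A(\alpha)\|$ and $\|t^{-1}\sum_{s\le t}\phi_s\xi_s\|_2$ are at most $\zeta$. For small $\zeta$ and $\delta$, and $t\ge T'\log(1/\delta)$, these bounds imply $\mathcal C_t\subseteq\mathcal E(T'')$, so the learner has stopped. Hence $\mathbb E_\theta[\tau]\le T'\log(1/\delta)+O(1)$. ∎

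## VII. Conclusions

With continuous contexts, a deterministic rule of bounded size can be almost as informative as random sampling, however many indicators are observed. For a fixed number of actions, we determined the order of the loss in terms of the number of leaves and the number of indicators per test.

The results concern information only and do not control the reward earned while logging. The trees are obtained by an existence argument, and the constants are not optimized. For the two-indicator model of [1], Alon's theorem already gives an exact rule with twelve thresholds, so our gain is in high dimension. We do not know whether the trees can be found efficiently, or whether the factor $\log(k+1)$ in Theorem 5 is necessary.
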